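\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\calh}{\mathcal{H}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Identifiability of species trees from unaligned sequences under the coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counts of short words offer a way to estimate a species tree without aligning any gene. The known $k$-mer formulas under the multispecies coalescent, however, exclude the insertions and deletions that make alignment necessary. We handle insertions and deletions of single sites exactly, by counting words as scattered subsequences. Two explicit signed counts, of words of length $8$ in the case of DNA, give a linear phylogenetic invariant and an inequality for unaligned sequences.

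We deduce that the unrooted species tree is identifiable, and can be consistently estimated from short unaligned genes, even if each gene has its own substitution rates, indel rates and population sizes, all varying freely over the tree. We assume that the ancestral sequence is exchangeable, that the sites of a gene follow the same rates, and that mild moment and positivity conditions hold. With bounded rates, bounded tree height and comparable gene lengths, $O(f^{-2}\log n)$ genes suffice for $n$ species and shortest internal branch $f$, uniformly in the gene length. When all genes share one stationary process, three pairwise moments generically determine the root, the branch lengths, and a separate population size for every ancestral branch.
\end{abstract}

\section{Introduction}

Most methods for estimating a species tree begin by aligning each gene, and their guarantees take the alignments to be correct. Alignment-free methods skip this step and reduce each sequence to counts of short words. A theory of such methods has to account for insertions and deletions (indels), which hide the homology between sites. It also has to account for incomplete lineage sorting, which makes gene trees differ from the species tree. Ideally it should allow genes to be short and to evolve in different ways.

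Allman, Rhodes and Sullivant \cite{ARS} derived a consistent $k$-mer distance for a single tree without indels, and left a rigorous treatment of indels as an open problem. Durden and Sullivant \cite{DS} brought this distance to the multispecies coalescent by using genes as blocks. They proved identifiability results for the indel-free Jukes-Cantor model with one population size, and asked for more general substitution models and for population sizes that vary over the tree.

Other work treats one of the two difficulties at a time. For indel models on a single tree, there are identifiability theorems \cite{Thatte,XLF} and reconstruction algorithms for long sequences \cite{DR,GZ}. Under the coalescent, there are strong results for aligned sites. Dasarathy, Nowak and Roch \cite{DNR} allow rates and population sizes to vary over branches in the Jukes-Cantor model, and \cite{CK,LK} prove generic identifiability for reversible models. Allman, Long and Rhodes \cite{ALR} allow mixtures of reversible models on ultrametric trees. The CASTER method of Zhang, Nielsen and Mirarab \cite{ZNM} uses quartet scores that tolerate rate variation among loci and branches under reversible models. Short genes are a real obstacle even with correct alignments, since they make several standard methods inconsistent \cite{RNW}. We know of no earlier identifiability theorem for unaligned sequences that covers both indels and the coalescent.

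We prove such a theorem here, and the genes need not share any parameter except the species tree. We attach to a sequence $S$ a vector $Z(S)\in\mathbb Z^2$ of signed subsequence counts. It involves no model parameters and is computed in one pass through $S$. For orthologous sequences $S_i,S_j$, let $D_{ij}=\det(Z(S_i),Z(S_j))$. Our main result, Theorem \ref{thm:main}, is that
\[
\E[D_{12}D_{34}]=0,\qquad \E[D_{13}D_{24}]=\E[D_{14}D_{23}]>0
\]
whenever the species tree displays the quartet $12|34$. The theorem needs no clock, reversibility, stationarity or genericity. Its assumptions are that mutations affect one site at a time, that within a gene the rates depend on letters but not on positions, and that the ancestral sequence is exchangeable (for instance i.i.d.), along with mild moment and positivity conditions.

Several ingredients have precedents. The pattern of one zero and two equal values is that of the squangles, the Markov invariants for aligned quartets studied in \cite{SCJJ,STHJ}. Averaging a quartet score and using the exchangeability of uncoalesced lineages is the strategy of \cite{ZNM}. Our operators on words appear in the work of Dieker and Saliola \cite{DiS} on card shuffling, and Even-Zohar, Lakrec and Tessler \cite{ELT} used them to analyze subsequence counts in a random text. What we add is that certain subsequence counts are simultaneous eigenfunctions of all the mutation processes above, with a positivity property backward in time, and that this identifies trees.

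Section \ref{sec:expected} constructs these counts, and Section \ref{sec:gene} derives the quartet relations on a fixed gene tree. Section \ref{sec:topology} proves the main theorem and shows that no pairwise distance could replace it. Section \ref{sec:number} bounds the number of genes under uniform bounds on the parameters. In Section \ref{sec:numerical} we return to a single stationary process and generically identify the root and the numerical parameters of the species tree, which addresses both extensions proposed in \cite{DS}. Section \ref{sec:discussion} discusses the limits of the model.

\section{Expected Subsequence Counts}\label{sec:expected}

This section describes the mutation process along one lineage and constructs statistics whose expectations it simply rescales.

Throughout, the alphabet is $[L]=\{1,\dots,L\}$ with $L\ge4$ even, which covers nucleotides and amino acids. A sequence $S=s_1\cdots s_m$ has length $|S|=m$ and \emph{composition} $\alpha=(\alpha_1,\dots,\alpha_L)$, where $\alpha_x$ is the number of sites carrying $x$. It has $m+1$ \emph{gaps}, counting the two ends. A random sequence is \emph{exchangeable} if, given its composition, it is uniform among the sequences of that composition. A sequence of i.i.d.\ letters with an independent random length is an example.

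Along a lineage, a sequence undergoes three kinds of mutation:
\begin{itemize}
\item each site carrying $x$ changes to $y\neq x$ at rate $q_{xy}$;
\item each site carrying $x$ is deleted at rate $\mu_x$;
\item each gap receives a new site carrying $x$ at rate $\lambda_x$.
\end{itemize}
The rates are arbitrary nonnegative, measurable, locally bounded functions of time. The TKF91 model \cite{TKF} has constant rates with $\mu_x=\mu$ and $\lambda_x=\lambda\pi_x$. The length is dominated by a linear birth process. Hence, from a fixed starting sequence, its maximum over a bounded time interval has finite moments of all orders.

Let $\R\langle e_1,\dots,e_L\rangle$ be the algebra of noncommutative polynomials. We identify monomials with words and declare them orthonormal. In the Magnus expansion
\[
M(S)=(1+e_{s_1})(1+e_{s_2})\cdots(1+e_{s_m}),
\]
the coefficient of a word is its number of occurrences in $S$ as a subsequence, not necessarily contiguous. Each polynomial $F$ thus defines a statistic $F(S)=\langle F,M(S)\rangle$.

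Let $R_{xy}$ be the derivation that sends $e_x$ to $e_y$ and the other generators to $0$. Let $\partial_x$ be the derivation that sends $e_x$ to $1$ and the other generators to $0$. The adjoint of $R_{xy}$ is $R_{yx}$. The adjoint $I_x$ of $\partial_x$ sends a word to the sum, over its gaps, of the words obtained by inserting $x$.

\begin{definition}
A polynomial $F$ is \emph{balanced of weight $h\geq1$} if, for all $x$ and all $y\ne x$,
\[
R_{xx}F=hF,\qquad R_{xy}F=0,\qquad \partial_xF=0.
\]
\end{definition}

The first condition says that each word in $F$ contains every letter exactly $h$ times. In particular, $F(S)=0$ if some $\alpha_x<h$. Our examples are built from the standard polynomial $V$:
\[
V=\sum_{\sigma}\sgn(\sigma)\,e_{\sigma(1)}\cdots e_{\sigma(L)},\qquad
\widetilde V=\sum_{\sigma}\sgn(\sigma)\,e_{\sigma(1)}e_{\sigma(2)}\,V\,e_{\sigma(3)}\cdots e_{\sigma(L)},
\]
where $\sigma$ runs over the permutations of $[L]$. Write $V_h$ for the $h$th power of $V$ in the algebra, and set
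\[
Z(S)=\big(V_2(S),\widetilde V(S)\big),\qquad D(S,S')=\det\big(Z(S),Z(S')\big).
\]
For fixed $L$, multiplying out $M(S)$ up to degree $2L$ computes $Z(S)$ in $O(m)$ arithmetic operations.

\begin{lemma}
The polynomial $V_h$ is balanced of weight $h$, and $\widetilde V$ is balanced of weight $2$.
\end{lemma}

\begin{proof}
The conditions on $R_{xx}$ are clear. For $x\ne y$, the terms of $R_{xy}V$ indexed by $\sigma$ and $(x\,y)\sigma$ cancel. The Leibniz rule and the same cancellation give $R_{xy}V_h=R_{xy}\widetilde V=0$. Since $L$ is even,
\[
V=2^{-L/2}\sum_\sigma\sgn(\sigma)\,[e_{\sigma(1)},e_{\sigma(2)}]\cdots[e_{\sigma(L-1)},e_{\sigma(L)}],
\]
and $\widetilde V$ has the same expression with $V$ placed after the first commutator. The derivation $\partial_x$ kills each commutator $[e_y,e_z]$, so it kills their products.
\end{proof}

The next proposition is the basis of the paper. Write $S^{i\to y}$ for $S$ with site $i$ changed to $y$, $S^{-i}$ for $S$ with site $i$ deleted, and $S^{j,x}$ for $S$ with $x$ inserted after the first $j$ sites.

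\begin{proposition}\label{prop:identities}
Let $F$ be balanced of weight $h$, and let $S$ have length $m$ and composition $\alpha$. For all $x$ and all $y\neq x$,
\begin{align}
\sum_{i:\,s_i=x}F(S^{i\to y})=\sum_{i:\,s_i=x}F(S^{-i})&=(\alpha_x-h)F(S),\label{eq:subdel}\\
\sum_{j=0}^mF(S^{j,x})&=(m+1+h)F(S).\label{eq:ins}
\end{align}
\end{proposition}

\begin{proof}
Let $M=M(S)$. Substituting $1+e_y=(1+e_x)-e_x+e_y$ and $1=(1+e_x)-e_x$ in the $i$th factor gives
\[
\sum_{i:\,s_i=x}M(S^{i\to y})=\alpha_xM-R_{xx}M+R_{xy}M,\qquad
\sum_{i:\,s_i=x}M(S^{-i})=\alpha_xM-R_{xx}M.
\]
For insertions, we claim that
\[
\sum_{j=0}^mM(S^{j,x})=(m+1)M+I_xM+\sum_{z\in[L]}R_{zx}M.
\]
The subsequences that avoid the new site contribute $(m+1)M$. Each of the others is specified by $j$ and a set $J\subseteq[m]$ of old sites. The terms with $j\in J\cup\{0\}$ insert $x$ once into each gap of the word indexed by $J$, so they sum to $I_xM$. Any other term is the word indexed by $J\cup\{j\}$ with $s_j$ replaced by $x$, and these sum to $\sum_zR_{zx}M$. This proves the claim. Now pair the three identities with $F$ and pass to adjoints.
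\end{proof}

\begin{example}\label{ex:values}
For DNA, $V(S)$ counts the subsequences that are even rearrangements of $\mathtt{ACGT}$, minus those that are odd. Inserting $\mathtt A$ into the five gaps of $\mathtt{ACGT}$ gives the values $2,2,0,2,0$. Their sum is $6$, as (\ref{eq:ins}) predicts. We also have
\[
Z(\mathtt{ACGTACGT})=(1,1),\qquad Z(\mathtt{ACACGTGT})=(0,1).
\]
For general $L$, the sequences $(12\cdots L)(12\cdots L)$ and $12(12\cdots L)3\cdots L$ give the same two vectors.
\end{example}

\begin{lemma}\label{lem:span}
For every $m\ge2L$ there are $S,S'\in[L]^m$ with $D(S,S')\ne0$. For every $m\ge hL$, the statistic $V_h$ is not identically zero on $[L]^m$.
\end{lemma}

\begin{proof}
By (\ref{eq:ins}), a balanced statistic that vanishes on $[L]^{m+1}$ vanishes on $[L]^m$. By Example \ref{ex:values}, no nontrivial combination of $V_2$ and $\widetilde V$ vanishes on $[L]^{2L}$. Finally, $V_h$ takes the value $1$ on $12\cdots L$ repeated $h$ times.
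\end{proof}

We can now compute expectations along a lineage. All of the rates enter through the single function
\[
\chi=\sum_{x\ne y}q_{xy}+\sum_x\mu_x-\sum_x\lambda_x.
\]

\begin{theorem}\label{thm:forward}
Let $F$ be balanced of weight $h$, and let $S$ evolve into $S'$ during the time interval $[0,\tau]$. Then
\[
\E[F(S')\mid S]=\exp\Big(-h\int_0^\tau\chi(t)\,dt\Big)F(S).
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:identities}, the generator of the process multiplies $F(S)$ by
\[
\sum_{x\ne y}q_{xy}\big((\alpha_x-h)-\alpha_x\big)+\sum_x\mu_x\big((\alpha_x-h)-\alpha_x\big)+\sum_x\lambda_x\big((m+1+h)-(m+1)\big)=-h\chi.
\]
Both $F$ and the total jump rate grow polynomially in the length, so Dynkin's formula applies. It gives a linear integral equation for the expectation, whose solution is the one stated.
\end{proof}

The process need not be reversible, but we will also have to look from a descendant back to its ancestor. The \emph{type} of a mutation is ``change $x$ to $y$'', ``delete $x$'' or ``insert $x$''. The inverse types are ``change $y$ to $x$'', ``insert $x$'' and ``delete $x$'', respectively. A \emph{random edit} of a given type acts at a site or gap chosen uniformly among the eligible ones.

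\begin{lemma}\label{lem:edit}
Let $S$ be uniform with composition $\alpha$ and length $m$, and let $S'$ result from a random edit of a fixed type that is possible for $\alpha$.
\begin{enumerate}
\item If $F$ is balanced of weight $h$, then $\E[F(S')\mid S]=\kappa F(S)$. Here $\kappa=(m+1+h)/(m+1)$ for an insertion, and $\kappa=\max(\alpha_x-h,0)/\alpha_x$ if an $x$ is changed or deleted.
\item The sequence $S'$ is uniform with its composition. Given $S'$, the sequence $S$ is distributed as the result of a random edit of the inverse type.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part follows from Proposition \ref{prop:identities}, since $F(S)=0$ when $\alpha_x<h$. For the second, performing the edit is a bijection from the pairs (sequence, eligible position) of the old composition to the pairs for the inverse type and the new composition. On each side, the number of eligible positions depends only on the composition. So the uniform distribution on pairs describes both experiments.
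\end{proof}

\begin{corollary}\label{cor:backward}
Let an exchangeable sequence $S$ evolve into $S'$. Let $\calh$ record the composition of $S$ and the ordered list of the types of the mutations. Then $S'$ is exchangeable, and
\[
\E[Z(S)\mid S',\calh]=\kappa(\calh)\,Z(S')\qquad\text{for a scalar }\kappa(\calh)\ge0.
\]
\end{corollary}

\begin{proof}
The total rate of each type depends on the current sequence only through its composition. We may therefore generate $\calh$ first, then choose $S$ uniformly, and then perform random edits of the listed types. By Lemma \ref{lem:edit}(2), given $\calh$, each sequence in this Markov chain is uniform, and the reversed chain consists of random edits of the inverse types. Apply Lemma \ref{lem:edit}(1) to each step of the reversed chain. The two coordinates of $Z$ have the same weight, so they acquire the same factors.
\end{proof}

\section{Invariants for a Single Gene Tree}\label{sec:gene}

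We next let sequences evolve down a fixed rooted binary gene tree $G$, independently on different edges given the sequences at their upper ends. Each edge may have its own rates. Write $S_v$ for the sequence at a vertex $v$, and $D_{ij}=D(S_i,S_j)$ for leaves $i,j$.

\begin{theorem}\label{thm:gene}
Suppose that $G$ displays $12|34$ and that the root sequence is uniform with composition $\alpha$. Then
\[
\E[D_{12}D_{34}]=0,\qquad u(G,\alpha):=\E[D_{13}D_{24}]=\E[D_{14}D_{23}]\ge0.
\]
If the rooted tree induced on the four leaves is $((1,2),(3,4))$, with $v$ the parent of $1,2$ and $v'$ the parent of $3,4$, then
\begin{equation}\label{eq:balanced}
u(G,\alpha)=\beta\,\E\big[D(S_v,S_{v'})^2\big].
\end{equation}
Here $\beta=\exp(-2\int\chi)$, with the integral taken over the four pendant paths of the induced tree.
\end{theorem}

\begin{proof}
The first assertions are unchanged by the symmetries of the split $12|34$. So we may assume that the induced rooted tree is $((1,2),(3,4))$ or $(((1,2),3),4)$. Parents will refer to this induced tree.

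Given the sequences at its three internal vertices, the four leaf sequences are independent. Each of our three products is linear in each $Z(S_i)$. By Theorem \ref{thm:forward}, we may therefore replace every leaf by its parent, at the cost of the factor $\beta>0$. Leaves $1$ and $2$ have the same parent $v$. Thus $D_{12}D_{34}$ is replaced by zero, and $D_{13}D_{24}$ and $D_{14}D_{23}$ are replaced by the same quantity. For the first shape this gives (\ref{eq:balanced}).

For the second shape, let $v'$ and $v''$ be the parents of $3$ and $4$. Then
\[
u(G,\alpha)=\beta\,\E\big[D(S_v,S_{v'})\,D(S_v,S_{v''})\big].
\]
The sequence $S_{v''}$ is exchangeable by Corollary \ref{cor:backward}. Let $\calh$ be the record of that corollary for the path from $v''$ down to $v'$. Given $S_{v'}$, the sequence $S_v$ is independent of $(S_{v''},\calh)$. Therefore
\[
\E[Z(S_{v''})\mid S_v,S_{v'},\calh]=\kappa(\calh)Z(S_{v'}),
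\]
and so $u(G,\alpha)=\beta\,\E[\kappa(\calh)D(S_v,S_{v'})^2]\ge0$.
\end{proof}

\section{Identifiability of the Tree Topology}\label{sec:topology}

We now let the gene tree vary according to the multispecies coalescent \cite{RY} and prove the main theorem.

A species tree $T$ is a rooted binary tree with leaf set $[n]$ and positive edge lengths, together with an infinite edge above the root, called the \emph{root population}. It need not be ultrametric. We regard the edges as intervals, so that we can speak of functions on $T$.

\begin{definition}
A \emph{mechanism} on $T$ consists of
\begin{enumerate}
\item nonnegative, measurable, locally bounded functions $\gamma,q_{xy},\mu_x,\lambda_x$ on $T$, where $\gamma$ has infinite integral over the root population;
\item an exchangeable distribution $\nu_p$ on sequences for each point $p$ of the root population, depending measurably on $p$.
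\end{enumerate}
It is \emph{nondegenerate} if $\gamma>0$, all $q_{xy}$ are positive in the root population, and each $\nu_p$ gives positive probability to lengths at least $2L$.
\end{definition}

A mechanism generates one gene as follows. One lineage starts at each leaf and moves up $T$. Each pair of lineages at a point $p$ coalesces at rate $\gamma(p)$, the inverse of the population size. The root of the resulting gene tree $G$ lies at some point $p$ of the root population, and receives a sequence drawn from $\nu_p$. This sequence evolves down $G$, each lineage using the mutation rates of the point of $T$ that it occupies. We observe the unaligned leaf sequences $S_1,\dots,S_n$.

\begin{definition}
The model $\calm_T$ consists of all distributions of $(S_1,\dots,S_n)$ obtained by drawing a mechanism on $T$ at random and generating a gene from it, subject to two conditions: the mechanism is nondegenerate with positive probability, and $\E|S_i|^{8L}<\infty$ for all $i$.
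\end{definition}

The mixing distribution is otherwise arbitrary. Since $|Z(S)|\le2|S|^{2L}$, the moment condition and H\"older's inequality make the products below integrable.

\begin{theorem}\label{thm:main}
If $T$ displays $12|34$, then every distribution in $\calm_T$ satisfies
\[
\E[D_{12}D_{34}]=0,\qquad \E[D_{13}D_{24}]=\E[D_{14}D_{23}]>0.
\]
Consequently $\calm_T\cap\calm_{T'}=\emptyset$ whenever $T$ and $T'$ have different unrooted topologies.
\end{theorem}

\begin{proof}
Almost every mechanism in the mixture satisfies the moment condition. Fix one that does. By symmetry, assume that $T$ induces $((1,2),(3,4))$ or $(((1,2),3),4)$. Let $w$ be the most recent common ancestor of $1,2,3$ in $T$. Let $\calc$ be the event that two of the lineages from $1,2,3,4$ coalesce below $w$. Such a pair can only be $\{1,2\}$ or $\{3,4\}$, so $G$ displays $12|34$ on $\calc$.

We first show that the complement of $\calc$ contributes zero to all three expectations. Condition on the part of the gene tree below $w$, and suppose that $\calc$ fails. Let $Y_1,\dots,Y_k$ be the sequences carried by the lineages present at $w$. Above $w$, both coalescence and mutation treat these lineages alike. Hence the joint distribution of $Y_1,\dots,Y_k$ and the sequences of the taxa not below $w$ is invariant under permuting the $Y_j$.

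Those of the four taxa that lie below $w$ descend from distinct $Y_j$ along disjoint paths. By Theorem \ref{thm:forward} and multilinearity, replacing each of their sequences by its ancestor at $w$ changes the conditional expectations only by a positive constant factor. After this replacement, the distribution of the four sequences is invariant under permuting $1,2,3$. But $D_{12}D_{34}$, $D_{13}D_{24}$ and $D_{14}D_{23}$ change sign under the transpositions $(1\,2)$, $(1\,3)$ and $(2\,3)$, respectively. So all three conditional expectations vanish.

On $\calc$, condition on $G$ and on the composition $\alpha$ of its root sequence. Theorem \ref{thm:gene} gives $\E[D_{12}D_{34}]=0$ and
\begin{equation}\label{eq:U}
U:=\E[D_{13}D_{24}]=\E[D_{14}D_{23}]=\E\big[u(G,\alpha)\mathbf 1_\calc\big],\qquad u(G,\alpha)\ge0\text{ on }\calc.
\end{equation}

Now suppose that the mechanism is nondegenerate. With positive probability, $1$ and $2$ coalesce below $w$, no other coalescence among the four lineages occurs below the root of $T$, the next one joins $3$ and $4$, and the root sequence of $G$ has some length $m\ge2L$. Fix such a $G$ and $\alpha$. Then (\ref{eq:balanced}) applies. Almost surely, the paths to $v$ and $v'$ from their common ancestor each contain an interval of the root population, where all substitution rates are positive. Therefore $(S_v,S_{v'})$ equals any prescribed pair in $[L]^m\times[L]^m$ with positive probability. Lemma \ref{lem:span} gives $u(G,\alpha)>0$, and hence $U>0$.

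Averaging over the mechanism proves the displayed relations. For any four taxa, the split displayed by $T$ is then the only one whose product has mean zero. An unrooted binary tree is determined by its quartets \cite{SS}.
\end{proof}

To turn the theorem into an estimator, give the split $ij|kl$ the score
\[
\Psi_{ij|kl}=D_{ik}D_{jl}+D_{il}D_{jk}.
\]
This depends only on the split. If $T$ displays $12|34$, then
\begin{equation}\label{eq:scores}
\E\Psi_{12|34}=2U,\qquad \E\Psi_{13|24}=\E\Psi_{14|23}=-U.
\end{equation}

\begin{corollary}
Consider independent genes on $T$, and assume one of the following.
\begin{enumerate}
\item The genes have a common distribution in $\calm_T$.
\item Each gene has its own fixed mechanism, the moments $\E|S_i|^{16L}$ are uniformly bounded, and for each quartet the values $U_1,U_2,\dots$ of (\ref{eq:U}) satisfy $\liminf_r\frac1r\sum_{g\le r}U_g>0$.
\end{enumerate}
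Then almost surely, for all large $r$, the quartets with positive total score over the first $r$ genes are exactly those displayed by $T$.
\end{corollary}

\begin{proof}
Apply the strong law of large numbers to (\ref{eq:scores}). In the second case the scores are independent with bounded variances, so Kolmogorov's version applies.
\end{proof}

Our statistic compares four sequences at once. The next result shows that no $k$-mer distance, and indeed no pairwise statistic, can identify the tree in this model.

\begin{proposition}
Let $L=n=4$ and $m\ge8$, and let $T_1,T_2,T_3$ be species trees with the three unrooted topologies. There are distributions in $\calm_{T_1},\calm_{T_2},\calm_{T_3}$ that agree on every pair $(S_i,S_j)$. They can be taken to be finite mixtures of nondegenerate, indel-free Jukes-Cantor mechanisms with sequences of length $m$.
\end{proposition}

\begin{proof}
Take uniform root sequences and $\gamma=1$. Let $x_{ij}=\exp(-4\tau_{ij}/3)$, where $\tau_{ij}$ is the distance in the gene tree in substitution units. The distribution of $(S_i,S_j)$ is determined by the moments $\E x_{ij}^h$ for $1\le h\le m$. Collect these for all pairs in a vector of $\R^{6m}$.

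Given $y\in(0,1)^4$, choose the rate on the pendant edge $i$ so that it contributes the factor $y_i$ to $x_{ij}$, and use the rate $\varepsilon$ elsewhere. As $\varepsilon\to0$, the vector tends to $((y_iy_j)^h)$ on each of the three trees. These $6m$ monomials and the constant $1$ are linearly independent. So there are $6m+1$ choices of $y$ whose limit vectors span a simplex of full dimension. For small $\varepsilon>0$, its barycenter lies in the convex hull of the $6m+1$ actual vectors for each tree.
\end{proof}

\section{The Number of Genes}\label{sec:number}

Here we show that, under uniform bounds on the parameters, the signal in (\ref{eq:scores}) does not fade relative to the noise as genes grow longer and accumulate more indels.

\begin{definition}\label{def:regular}
Let $K\ge1$ and $m\ge2L$. A mechanism is \emph{$(K,m)$-regular} if
\begin{enumerate}
\item at every point, $\gamma$ and all $q_{xy}$ lie in $[1/K,K]$, all $\mu_x$ and $\lambda_x$ are at most $K$, and $\lambda_x\le K\lambda_y$ for all $x,y$;
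\item each $\nu_p$ gives probability at least $1/K$ to lengths at least $m$;
\item $\E|S_i|^{8L+8}\le(Km)^{8L+8}$ for each leaf $i$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:number}
Let $T$ have $n\ge4$ leaves, root-to-leaf distances at most $\Delta$, and internal edges of length at least $f$, where $0<f\le1$. Suppose that $r$ independent genes have $(K,m)$-regular mechanisms, which may all differ. There is a constant $C$, depending only on $K$ and $L$, such that for $0<\delta<1$ the unrooted topology can be recovered with probability at least $1-\delta$ whenever
\[
r\ge e^{C(\Delta+1)}f^{-2}\log(n/\delta).
\]
The estimator uses only $\delta$ and the vectors $Z$ of the observed sequences.
\end{theorem}

The bound does not involve $m$. For genes of bounded length, the order $f^{-2}$ is needed even for aligned Jukes-Cantor data; see \cite{DNR,MR}.

In the proofs, $c$ and $C$ are positive constants that depend only on $K$ and $L$ and may change from line to line. We use two standard facts about a function $F$ of independent uniform letters \cite[Chapters 8 and 10]{OD}. First, $F=\sum_JF_J$, where $F_J$ depends only on the letters at the positions in $J$ and is orthogonal to every function that ignores one of them. The generator that resamples each letter at rate $1$ multiplies $F_J$ by $-|J|$. Second, if $F$ is a sum of functions of at most $2L$ letters each, then $\E F^8\le C(\E F^2)^4$ by hypercontractivity. We write $(m)_k=m(m-1)\cdots(m-k+1)$.

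\begin{lemma}\label{lem:moments}
Let $F=\xi\cdot Z$ for a unit vector $\xi\in\R^2$, and let $S$ be a random sequence of fixed length $\ell\ge2L$.
\begin{enumerate}
\item If $S$ is exchangeable, then $\E F(S)^8\le C\ell^{8L+8}$.
\item If the letters of $S$ are independent, and each takes every value with probability at least $\eta/L$, then $\E F(S)^2\ge c\,\eta^{2L-2}\ell^{2L+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g(\alpha)$ be the mean of $F^2$ over the sequences of composition $\alpha$ and length $\ell$. Suppose that all $\alpha_y\ge2$. Insert $x$ at random into a uniform such sequence, and call the new composition $\alpha'$. By Lemma \ref{lem:edit}, we can compute the expected product of the old and new values of $F$ by conditioning on either sequence. This gives
\[
\frac{\ell+3}{\ell+1}\,g(\alpha)=\frac{\alpha_x-1}{\alpha_x+1}\,g(\alpha'),\qquad\text{so that}\qquad
g(\alpha)=c_\xi(\ell+1)(\ell+2)\prod_x\alpha_x(\alpha_x-1).
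\]
The last formula also holds if some $\alpha_x<2$, since both sides vanish. By Example \ref{ex:values}, $c_\xi$ is a positive definite quadratic form in $\xi$. Averaging over $\alpha$, the mean of $F^2$ over $[L]^\ell$ is
\begin{equation}\label{eq:norm}
\|F\|^2=c_\xi L^{-2L}(\ell+1)(\ell+2)(\ell)_{2L}\in[c\ell^{2L+2},C\ell^{2L+2}].
\end{equation}

For (1), the insertion factor in Lemma \ref{lem:edit} is at least $1$. By Jensen's inequality, the mean of $F^8$ over composition $\alpha$ is therefore nondecreasing in each $\alpha_x$. Let $S^*$ be uniform on $[L]^{4L\ell}$. By Chebyshev's inequality, $S^*$ contains every letter at least $\ell$ times with probability at least $1-4L/(9\ell)\ge1/2$. Hence $\E F(S)^8\le2\E F(S^*)^8$. Now apply hypercontractivity and (\ref{eq:norm}).

For (2), the resampling generator has $q_{xy}=1/L$ and $\chi=L-1$. By the proof of Theorem \ref{thm:forward}, it multiplies $F$ by $-d$, where $d=2L-2$. So $F=\sum_{|J|=d}F_J$. We can generate $S$ by putting each position in a set $\Phi$ independently with probability $\eta$, drawing uniform letters on $\Phi$, and drawing the other letters from suitable distributions. Condition on $\Phi$ and on the letters outside it. A term with $J\not\subseteq\Phi$ now depends on fewer than $d$ letters, so it is orthogonal to all terms with $J\subseteq\Phi$. Therefore
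\[
\E F(S)^2\ge\sum_{|J|=d}\Prob(J\subseteq\Phi)\|F_J\|^2=\eta^d\|F\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:spread}
Let a fixed sequence of length $\ell\ge2L$ evolve into $S'$ during a time $\tau$, with rates as in Definition \ref{def:regular}(1). Then
\begin{equation}\label{eq:survive}
\E\big[|S'|^{a}\,\mathbf 1_{|S'|\ge2L}\big]\ge c\,(e^{-K\tau}\ell)^{a}\qquad\text{for }2L\le a\le4L+4.
\end{equation}
If $\tau\ge1$, then also $\E(\xi\cdot Z(S'))^2\ge e^{-C\tau}\ell^{2L+2}|\xi|^2$ for all $\xi\in\R^2$.
\end{lemma}

\begin{proof}
The original sites survive independently, each with probability at least $e^{-K\tau}$. So $\E(|S'|)_{2L}\ge(\ell)_{2L}e^{-2LK\tau}$. For integers $N\ge0$ we have $N^a\mathbf 1_{N\ge2L}\ge((N)_{2L})^{a/(2L)}$, and Jensen's inequality gives (\ref{eq:survive}).

For the second claim, condition on the times and positions of all indels, but not on any letters. The density of a history is a product of one factor for each site and a factor determined by the conditioning. Hence the letters of $S'$ are conditionally independent. Each follows the process for a single site, conditioned on not being deleted.

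The conditional probability that a site ends in $y$ is at least the unconditional probability that it survives and ends in $y$. This is at least $e^{-C\tau}$. Indeed, a site leaves its state at rate at most $LK$, an inserted site is born as $y$ with probability at least $1/(LK)$, and an original site needs at most one substitution, whose rate is at least $1/K$. Now apply Lemma \ref{lem:moments}(2), followed by (\ref{eq:survive}) with $a=2L+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:number}]
Fix a gene and four taxa, labeled as in the proof of Theorem \ref{thm:main}. Measure heights in the root population from the root of $T$. Consider the event that the three coalescences among the four lineages are as follows: $1$ and $2$ join on the edge just above their most recent common ancestor in $T$, then $3$ and $4$ join at a height in $[0,1]$, and the last coalescence occurs at a point $o$ of height in $[2,3]$. Integrating the coalescent density shows that this event has probability at least $fK^{-3}e^{-6K(\Delta+3)}$.

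Given the whole genealogy up to height $3$, the expected further time to the root of $G$ is at most $K\sum_{j\ge2}\binom j2^{-1}=2K$. By Markov's inequality, we lose at most a factor $2$ by also requiring that root to have height at most $3+4K$.

Fix such a $G$. In (\ref{eq:balanced}) we have $\beta\ge e^{-C(\Delta+1)}$, and the paths from $o$ to $v$ and $v'$ have lengths in $[1,\Delta+3]$. Given $S_o$, the sequences $S_v$ and $S_{v'}$ are independent. Apply Lemma \ref{lem:spread} first to $S_v$, with $\xi$ a rotation of $Z(S_{v'})$, and then to $S_{v'}$. This gives
\[
\E[D(S_v,S_{v'})^2\mid S_o]\ge e^{-C(\Delta+1)}|S_o|^{4L+4}\,\mathbf 1_{|S_o|\ge2L}.
\]
By Definition \ref{def:regular}(2) and (\ref{eq:survive}), the expectation of $|S_o|^{4L+4}\mathbf 1_{|S_o|\ge2L}$ is at least $cm^{4L+4}$. All other gene trees contribute nonnegatively to (\ref{eq:U}), so
\[
U\ge e^{-C(\Delta+1)}f\,m^{4L+4}.
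\]

Each leaf sequence is exchangeable, and $Z$ vanishes on sequences shorter than $2L$. Lemma \ref{lem:moments}(1) and Definition \ref{def:regular}(3) therefore give $\E|Z(S_i)|^8\le Cm^{8L+8}$. By H\"older's inequality, every score has $\E\Psi^2\le Cm^{8L+8}$.

Divide the genes into $b=\lceil8\log(3\binom n4/\delta)\rceil$ groups of $\lfloor r/b\rfloor$ genes, discarding the remainder. Accept a quartet if its total score is positive in most groups. If the constant in the theorem is large enough, then (\ref{eq:scores}) and Chebyshev's inequality show that each group gives the correct sign with probability at least $3/4$. By Hoeffding's inequality, each quartet is misjudged with probability at most $e^{-b/8}$. A union bound over the $3\binom n4$ quartets finishes the proof.
\end{proof}

\section{Identifiability of Numerical Parameters}\label{sec:numerical}

Branch lengths have no meaning when rates vary freely, so in this section all genes share one mechanism. We assume that the mutation rates are constant on $T$ with $\chi>0$, and we choose the unit of time so that $\chi=1$. A scalar rate multiplier on each branch can be absorbed into its length. We also assume that every $\nu_p$ equals one stationary distribution $\nu$, which has finite length moments of all orders and gives positive probability to all sequences of some length at least $3L$. The stationary TKF91 model with general time-reversible substitutions is an example. Finally, $\gamma=1/\theta_e$ is a positive constant on each internal edge $e$, and $\gamma=1/\theta_0$ in the root population.

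Let $t_{ij}$ and $\tau_{ij}$ be the distances between $i$ and $j$ in the species tree and in the gene tree. We have the following counterpart of the expected $k$-mer distance of \cite{DS}.

\begin{proposition}\label{prop:rho}
For $h=1,2,3$,
\[
\frac{\E[V_h(S_i)V_h(S_j)]}{\E[V_h(S_i)^2]}=\E\big[e^{-h\tau_{ij}}\big]=:\rho_h(i,j).
\]
\end{proposition}

\begin{proof}
Given $G$, the sequences at $i$ and at the common ancestor of $i$ and $j$ both have distribution $\nu$. Condition on the latter and apply Theorem \ref{thm:forward} to the two paths. The numerator becomes $\E[e^{-h\tau_{ij}}]\,\E_\nu[V_h(S)^2]$. The denominator is $\E_\nu[V_h(S)^2]$, which is positive by Lemma \ref{lem:span}.
\end{proof}

The left side can be estimated without knowing any substitution or indel rate.

\begin{theorem}\label{thm:numerical}
Let $n\ge3$ and fix a rooted binary topology. Choose positive edge lengths and population parameters outside a certain closed set of measure zero. Then no other rooted binary species tree with positive parameters, of the same or a different topology, has the same values $\rho_h(i,j)$ for all pairs $i,j$ and $h=1,2,3$.
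\end{theorem}

That the root can be found without a clock was shown in \cite{DMNR}, using the distribution of weighted gene trees. Here we have only three moments for each pair, and we compare them by a classical count of sign changes. Recall that $\tau\geq0$ has \emph{hazard} $H$ if $\Prob(\tau>t)=\exp(-\int_0^tH)$.

\begin{lemma}\label{lem:signs}
Let $\tau,\tau'$ have hazards $H,H'$ that are right-continuous step functions. If $H-H'$ changes sign at most twice and $\E e^{-h\tau}=\E e^{-h\tau'}$ for $h=1,2,3$, then $H=H'$.
\end{lemma}

\begin{proof}
The continuous function $\varphi(t)=\Prob(\tau>t)-\Prob(\tau'>t)$ has the sign of $\int_0^t(H'-H)$. This integral starts at zero, so it changes sign at most twice. Choose a nonzero polynomial $P$ of degree at most $2$ with $P(e^{-t})\varphi(t)\ge0$ for all $t\ge0$. The equal moments give $\int_0^\infty e^{-ht}\varphi(t)\,dt=0$ for $h=1,2,3$. Hence $\int_0^\infty e^{-t}P(e^{-t})\varphi(t)\,dt=0$, which forces $\varphi=0$.
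\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:numerical}]
Let $d(p)$ be the depth of a point below the root of $T$, taken to be negative in the root population. Write $i\vee j$ for the most recent common ancestor of $i$ and $j$ in $T$.

We first recover the unrooted topology, by the argument of \cite{DNR}. Let $g(v)=\E e^{2d(p)}$, where $p$ is the coalescence point of two lineages started at $v$. Then $\rho_1(i,j)=e^{-d(i)-d(j)}g(i\vee j)$. Suppose that the internal vertex $v$ has parent $v'$. The two lineages either restart at $v'$ or, with positive probability, coalesce below it, where $e^{2d}>e^{2d(v')}\ge g(v')$. So $g(v)>g(v')$. For both rooted shapes that display $12|34$, it follows that
\[
\rho_1(1,2)\rho_1(3,4)>\rho_1(1,3)\rho_1(2,4)=\rho_1(1,4)\rho_1(2,3).
\]
Thus $\rho_1$ determines the unrooted topology for all positive parameters.

The hazard of $\tau_{ij}$ is zero until $t_{ij}$. It then equals $1/(2\theta_e)$ for twice the length of $e$, for each successive edge $e$ above $i\vee j$, and it ends with the constant $b=1/(2\theta_0)$. Call a hazard \emph{two-step} if it is $0$ on $[0,s)$, a constant $a>0$ on $[s,s')$, and $b$ afterward. The difference of two such hazards with the same $b$ has at most four jumps and vanishes before the first and after the last. So it changes sign at most twice. By Lemma \ref{lem:signs},
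\begin{equation}\label{eq:twostep}
\text{for fixed $b$, a two-step hazard is determined by $(\rho_1,\rho_2,\rho_3)$.}
\end{equation}

Next we locate the root. If $i\vee j$ is the root, then $\rho_h=e^{-ht_{ij}}/(1+2h\theta_0)$. Put $A_h=\rho_1^h/\rho_h$ and $z=2\theta_0/(1+2\theta_0)$. Then $A_2=1-z^2$ and $A_3=1-3z^2+2z^3$, so
\begin{equation}\label{eq:surface}
(A_3-3A_2+2)^2=4(1-A_2)^3.
\end{equation}
Suppose instead that $i\vee j$ is not the root. Let $e$ be the edge above it, and set all population parameters above $e$ equal to $\theta_0$. The hazard is then two-step, and $(s,s',a)$ ranges over an open set on which $a\ne b$. By (\ref{eq:twostep}) and invariance of domain, $(\rho_1,\rho_2,\rho_3)$ fills an open subset of $\R^3$. So (\ref{eq:surface}) does not hold identically. Since it is an analytic condition on the parameters, it holds only on a closed set of measure zero. We exclude these sets for all such pairs. This also ensures that $\theta_e\ne\theta_0$ for each internal edge $e$ at the root.

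Now suppose that a second species tree gives the same data. Every pair separated by its root satisfies (\ref{eq:surface}), and so is separated by the root of $T$. This forces the two root bipartitions to coincide, so the rooted topologies agree. For these pairs, $A_2$ determines $\theta_0$, and then $\rho_1$ determines $t_{ij}=d(i)+d(j)$.

Since $n\ge3$, some pair $i,j$ has $i\vee j$ equal to a child of the root. In both trees its hazard is two-step with the same $b$, so the hazards agree by (\ref{eq:twostep}). As $a\ne b$, this determines the location $d(i)+d(j)$ of the second jump. Take a leaf $k$ on the other side of the root. The three pairwise sums determine $d(i),d(j),d(k)$. Every leaf is separated by the root from $i$ or from $k$, so all leaf depths agree in the two trees.

Finally, we descend the tree. Let $v=i\vee j$ have parent $v'$, and suppose that all parameters above $v'$ agree. The two hazards of $\tau_{ij}$ then agree from $d(i)+d(j)-2d(v')$ onward. Before that point each is zero and then constant, so their difference changes sign at most once. By Lemma \ref{lem:signs} they are equal. This determines $d(v)$ and the population parameter of the edge above $v$, and completes the induction.
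\end{proof}

The theorem also applies to ordinary $k$-mers in the setting of \cite{DS}.

\begin{corollary}
Consider the indel-free Jukes-Cantor model with sequences of length $m\ge3$, at least three species, and a separate constant population size on each ancestral branch. The expected $k$-mer distances for $k=1,2,3$ generically determine the rooted species tree, its branch lengths and its population parameters, in substitution units.
\end{corollary}

\begin{proof}
Let $X_i$ be the $k$-mer count vector of $S_i$. Conditioning on the gene tree in \cite[Corollary 2.2]{ARS} gives
\[
\E\|X_i-X_j\|_2^2=2(m-k+1)\Big(1-4^{-k}\sum_{h=0}^k\binom kh3^h\,\E e^{-4h\tau_{ij}/3}\Big).
\]
For $k=1,2,3$ this is a triangular system in the moments with $h=1,2,3$. Rescale time by $4/3$ and apply Theorem \ref{thm:numerical}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The set of contiguous $k$-mer counts is poorly suited to deletions, which bring together letters from outside any window of length $k$. Scattered subsequences avoid this problem, and balanced combinations of them respond to the whole mutation process through one scalar. The resulting relations are linear in the distribution of a gene, which is why they survive arbitrary mixing over genes.

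Several restrictions remain. We assume known orthologs with known boundaries, and no recombination within a gene. Our proofs do not cover indels of several sites at once, or hidden rate differences among the sites of a gene. Exchangeability of the ancestral sequence is used for the sign in Theorem \ref{thm:main} but not for the equalities, and it would be useful to know how far it can be weakened.

We have not tested the estimator on data, and the constants in Theorem \ref{thm:number} are large. The estimator keeps only two numbers from each sequence, although the quartet relations hold, with a weak inequality, for any two balanced polynomials of equal weight. Combining many such pairs might make the required number of genes decrease with the gene length, as it does for aligned sequences in \cite{MR}.

\end{document}
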